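# The Number of Successor Samples Needed for Unbiased, Contractive Distributional RL under Matrix Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a matrix discount, the sliced divergences used in distributional reinforcement learning offer Bellman contraction or unbiased temporal-difference gradients, but not both. Debes and Tuytelaars asked whether some divergence has both, with a contraction factor that depends only on the operator norm of the discount. We show that no symmetric divergence does, nor any divergence estimated without bias from finitely many samples of the target and the critic. This remains true if each update may draw any fixed number $m$ of successors. More precisely, consider all discounts with the same singular values as an invertible $\Gamma\in\mathbb R^{d\times d}$. Under a mild continuity condition, the infimum of the Bellman Lipschitz factors of these losses is exactly $\|\Gamma\|_{\mathrm{op}}^{d+2\lceil m/2\rceil}/|\det\Gamma|$, and uniform slicing with an even power approaches it. The least number of successors that allows contraction is therefore $2\lfloor\Lambda/2\rfloor+1$, where $\Lambda=\sum_i(H_1/H_i-1)$ and $H_1\ge\dots\ge H_d$ are the effective horizons of the singular values.

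## 1 Introduction

Distributional reinforcement learning fits the law of the return to a bootstrapped target (Bellemare et al., 2017a). Two properties of the loss support this procedure. The Bellman operator should contract it, and the gradient computed from a sampled transition should be unbiased (Bellemare et al., 2017b). With a scalar discount, the Cramér and energy distances have both.

Debes and Tuytelaars (2026a) study vector returns discounted by a matrix, and find that the two properties separate. Uniform slicing keeps gradients unbiased, but a discount of norm below one can expand it. Max slicing contracts, but its gradients are biased. They ask whether a tractable divergence with good statistical rates can have both properties.

Their experiments compare two extreme updates, one built from a single successor and one from the whole transition mixture. Between these lie updates with $m$ independent successors, which are available whenever a simulator or a world model is. A larger $m$ makes more losses unbiasedly differentiable, so one may hope that a small $m$ removes the conflict. We determine exactly what each $m$ achieves.

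**Contributions.** We compute the **optimal Bellman factor** among all symmetric or sample-based losses with unbiased $m$-successor gradients (Theorem 2). The lower bound assumes no kernel form, convexity, homogeneity or translation invariance. It yields the **exact number of successors** needed for contraction (Corollary 1). For every finite $m$, it gives a **negative answer** to the question above within this class, which includes all powers of metrics with unbiased gradients (Corollary 2). The matching upper bound comes from uniform slicing with a higher power.

## 2 Background and Related Works

Let $\mathcal P$ be the set of finitely supported laws on $\mathbb R^d$. It contains all particle and categorical critics. We write $|x|$ for the Euclidean norm and $\|A\|$ for the operator norm. Given an MDP with discounts $\Gamma(s,a)\in\mathbb R^{d\times d}$ and a policy $\pi$, the distributional Bellman operator is

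$$
(\mathcal T^\pi\eta)(s,a)=\mathrm{Law}\big(R(s,a)+\Gamma(s,a)X'\big),\qquad X'\sim\eta(S',A'),
$$

where $(S',A')$ is the random successor.

A *loss* is a map $\mathcal L:\mathcal P\times\mathcal P\to[0,\infty)$ that vanishes exactly on the diagonal. Its first argument is the target and its second is the critic. It is the quantity that is differentiated, typically a power of a metric. Its supremum lift is $\overline{\mathcal L}(\eta_1,\eta_2)=\sup_{s,a}\mathcal L(\eta_1(s,a),\eta_2(s,a))$. The question of Debes and Tuytelaars (2026a) involves two conditions.

- **(A)** *Norm-only contraction.* If all discounts have norm at most $\bar L<1$, then $\mathcal T^\pi$ contracts $\overline{\mathcal L}$ by a factor $c(\bar L)<1$.
- **(U)** *Unbiased gradients.* Replacing the target $\mu$ by an empirical measure leaves $\nabla_\phi\mathcal L(\mu,\nu_\phi)$ unchanged in expectation.

**Special cases.** Diagonal discounts model returns over several horizons (Fedus et al., 2019). Dense discounts that vary with the state arise when returns and their gradients are learned jointly (Debes and Tuytelaars, 2026b).

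### 2.1 Related works

**Slicing.** Nadjahi et al. (2020) show that slicing preserves the metric property and one-dimensional statistical rates. Debes and Tuytelaars (2026a) prove contraction of uniform slicing for scalar discounts and of max slicing for matrix discounts. They disprove (A), by explicit examples, for several particular sliced and kernel losses.

**MMD.** Wiltzer et al. (2024) prove multivariate contraction for homogeneous shift-invariant kernels. Debes and Tuytelaars (2026c) characterize the kernels that contract under a scalar discount $\gamma$, and realize every factor in $(\gamma^2,1)$ for the squared maximum mean discrepancy (MMD). For a shift-invariant kernel, the effect of a linear map can be read from the spectral density (see Ikeda et al., 2019). Our lower bound builds a substitute for that density for losses that have none.

**Losses with several samples.** Unbiased estimability from $m$ samples amounts to being a polynomial of degree at most $m$ (Halmos, 1946). Frongillo et al. (2022) use this to characterize proper losses for discrete generative models, with even powers of $\ell_k$ distances as examples. The minibatch energy distance of Salimans et al. (2018) is also a polynomial of this kind. Multiplying terms from independent successors is the double-sampling idea of Baird (1995).

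*Synthesis.* Earlier negative results treat individual losses. The existing characterizations treat either scalar discounts or unbiasedness without dynamics. We know of no earlier result that relates the number of successors to the attainable contraction factor.

## 3 Uniform Slicing with Several Successors

### 3.1 Even powers of sliced divergences

Let $P_\theta(x)=\langle\theta,x\rangle$, and let $d\theta$ be the uniform probability on $\mathbb S^{d-1}$. A divergence $\Delta$ on the line has the sliced lift

$$
\mathbf S\Delta_p^p(\mu,\nu)=\int\Delta^p\big((P_\theta)_\#\mu,(P_\theta)_\#\nu\big)\,d\theta .
$$

For $\beta\in(0,2)$, let $\Delta_\beta$ be the MMD on $\mathbb R$ with kernel $-|x-y|^\beta$. It is a metric, equal to the distance between mean embeddings in a Hilbert space (Sejdinovic et al., 2013). For an even integer $q\ge2$, set

$$
\mathcal L_{q,\beta}(\mu,\nu)=\int e_\theta(\mu,\nu)^{q/2}\,d\theta,\qquad e_\theta(\mu,\nu)=\Delta_\beta^2\big((P_\theta)_\#\mu,(P_\theta)_\#\nu\big).
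$$

The loss $\mathcal L_{2,1}$ is twice the sliced Cramér loss.

### 3.2 Algorithmic approach

A sampled transition $(r,s',a')$ produces the target $\hat\mu=(x\mapsto r+\Gamma(s,a)x)_\#\eta(s',a')$. Its average is the Bellman target $\mu$. Algorithm 1 multiplies the usual one-successor gradient by a weight computed from $q-2$ further successors.

> **Algorithm 1: Gradient of $\mathcal L_{q,\beta}$ from $q-1$ successors**
>
> 1. Draw independent targets $\hat\mu_1,\dots,\hat\mu_{q-1}$ and a uniform direction $\theta$.
> 2. For $j=1,\dots,q/2-1$, compute
> $$a_j=\tfrac12\big[e_\theta(\hat\mu_{2j-1},\nu_\phi)+e_\theta(\hat\mu_{2j},\nu_\phi)-e_\theta(\hat\mu_{2j-1},\hat\mu_{2j})\big].$$
> 3. Output $\frac q2\big(\prod_ja_j\big)\,\nabla_\phi e_\theta(\hat\mu_{q-1},\nu_\phi)$.

With $n$ particles, the one-dimensional evaluations cost $O(qn^2)$ per direction, or $O(qn\log n)$ when $\beta=1$.

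## 4 Theoretical results

**Definition 1 (Bellman factor).** For a set $\mathcal G$ of matrices, $\kappa(\mathcal L,\mathcal G)\in[0,\infty]$ is the infimum of the $\kappa\ge0$ such that

$$
\overline{\mathcal L}(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)\le\kappa\,\overline{\mathcal L}(\eta_1,\eta_2)
$$

for all finite MDPs with finitely supported rewards and discounts in $\mathcal G$, all policies, and all $\mathcal P$-valued $\eta_1,\eta_2$.

**Definition 2 ($m$-successor loss).** We call $\mathcal L$ an *$m$-successor loss* if it satisfies the following two conditions.

- **(U$_m$)** Along each segment $\nu_\phi=(1-\phi)\nu_0+\phi\nu_1$ in $\mathcal P$, the map $\phi\mapsto\mathcal L(\mu,\nu_\phi)$ is continuous on $[0,1]$ and differentiable on $(0,1)$. Moreover, there are functions $G_\phi:(\mathbb R^d)^m\to\mathbb R$ such that
$$\mathbb E_{X_{1:m}\sim\mu}\,G_\phi(X_{1:m})=\partial_\phi\mathcal L(\mu,\nu_\phi)\quad\text{for all }\mu\in\mathcal P.$$
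- **(B)** Either $\mathcal L$ is symmetric, or it is *sample-based*. The latter means that, for some finite $n$ and some function $\ell$, the difference $\mathbb E_{X_{1:n}\sim\mu,\,Y_{1:n}\sim\nu}\,\ell(X_{1:n},Y_{1:n})-\mathcal L(\mu,\nu)$ does not depend on $\nu$.

All samples are independent. For a loss with this regularity along segments, (U) implies (U$_1$). When the successor critics are point masses, a sampled successor is just a sample from $\mu$. So (U$_m$) is necessary for any unbiased update from $m$ successors, whether or not it is a plug-in rule.

We also use a weak continuity condition.

- **(C)** $\mathcal L(\delta_x,\delta_0)\to0$ as $x\to0$.

**Standing notation.** Throughout, $d\ge2$ and $\Gamma$ has singular values $1>\gamma=\gamma_1\ge\dots\ge\gamma_d>0$. The set of all matrices with these singular values is denoted $[\Gamma]$. With effective horizons $H_i=1/\log(1/\gamma_i)$, put

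$$
\Lambda=\sum_{i=1}^d\Big(\frac{H_1}{H_i}-1\Big),\qquad\text{so that}\qquad\frac{\gamma^{d+h}}{|\det\Gamma|}=\gamma^{h-\Lambda}.
$$

The next three subsections address, in turn:

1. **Attainability:** the factor that uniform slicing achieves under a matrix discount.
2. **Optimality:** whether any other loss can do better.
3. **Sample budget:** how large $m$ must be for the factor to fall below one.

### 4.1 Contraction of uniform slicing

We use the conditions of Debes and Tuytelaars (2026a) on a base divergence $\Delta$.

- **(T)** A common translation does not increase $\Delta$.
- **(S)** A common scaling by $s\in[0,1]$ multiplies $\Delta$ by at most $c(s)$.
- **(M$_p$)** $\Delta^p$ is jointly convex under mixtures.

The two propositions below are proved in Appendix A.

**Proposition 1 (Uniform slicing under matrix discounts).** *Let $\Delta$ satisfy (T), (M$_p$), and (S) with $c(s)=s^\alpha$. For any set $\mathcal G$ of invertible matrices of norm at most one,*

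$$
\kappa(\mathbf S\Delta_p^p,\mathcal G)\le\sup_{A\in\mathcal G}\frac{\|A\|^{d+\alpha p}}{|\det A|}.
$$

**Proposition 2 (Gradients and sample complexity).** *The loss $\mathcal L_{q,\beta}$ is a symmetric $(q-1)$-successor loss satisfying (C), and Algorithm 1 is unbiased for its gradient. If the support of $\mu$ has diameter at most $D$ and $\mu_n$ is the empirical law of $n$ samples, then in every dimension*

$$
\mathbb E\,\mathcal L_{q,\beta}(\mu_n,\mu)^{1/q}\le\sqrt{2qD^\beta/n}.
$$

### 4.2 Lower bound

Call a loss *polynomial* if there is an $M$ such that, on the laws supported in any given finite set, it is a polynomial of degree at most $M$ in the weights of its two arguments. Its *order* is the largest integer $q$ such that

$$
\mathcal L\big((1-t)\nu+t\mu,\ \nu\big)=O(t^q)\quad(t\downarrow0)
$$

whenever $\mu$ and $\nu$ have the same mean. Appendix B proves the following.

**Proposition 3 (Successors bound the order).** *Every $m$-successor loss is polynomial, and its order is at most $2\lceil m/2\rceil$.*

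The main step is the next theorem, proved in Appendices C and D.

**Theorem 1 (Lower bound for polynomial losses).** *Let $\mathcal L$ be a polynomial loss of order $q$ that satisfies (C). Let $h=q$, or let $h\in(0,q)$ be such that $\sup_x\mathcal L(\delta_x,\delta_0)/(1+|x|)^h<\infty$. Then*

$$
\kappa(\mathcal L,[\Gamma])\ \ge\ \frac{\gamma^{d+h}}{|\det\Gamma|}.
$$

*If $\mathcal L$ is invariant under orthogonal maps, the same bound holds for $\kappa(\mathcal L,\{\Gamma\})$.*

The proof attaches to $\mathcal L$ a capacity on sets of frequencies. The matrix $\Gamma^n$ flattens a small ball into an ellipsoid, and shrinks its capacity by a factor of at most $\kappa^n$. About $(\gamma^d/|\det\Gamma|)^n$ rotated copies of the ellipsoid fit in a ball whose radius is its longest semi-axis. For a polynomial loss their capacities add, up to a constant. Capacity must therefore grow as the frequency $r$ decreases, while it cannot grow faster than $r^{-h}$.

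### 4.3 The number of successors

The two bounds match. The short deductions are in Appendix E.

**Theorem 2 (Optimal factor with $m$ successors).** *For every $m\ge1$, the infimum over all $m$-successor losses satisfying (C) is*

$$
\boxed{\ \inf_{\mathcal L}\ \kappa(\mathcal L,[\Gamma])=\frac{\|\Gamma\|^{\,d+2\lceil m/2\rceil}}{|\det\Gamma|}.\ }
$$

*It is approached by $\mathcal L_{q,\beta}$ with $q=2\lceil m/2\rceil$ and $\beta\uparrow2$.*

For $m=1$ and $\Gamma=\gamma I$ the value is $\gamma^2$, the lower end of the range obtained for kernels by Debes and Tuytelaars (2026c). The next statement does not need (C).

**Corollary 1 (Exact sample budget).** *An $m$-successor loss with $\kappa(\mathcal L,[\Gamma])<1$ exists if and only if*

$$
m\ \ge\ m^\star:=2\lfloor\Lambda/2\rfloor+1 .
$$

*For the set of all discounts with norm at most $\gamma$ and condition number at most $K$, the same holds with $\Lambda=(d-1)\log K/\log(1/\gamma)$.*

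**Corollary 2 (No norm-only contraction).** *Let $d\ge2$, $m\ge1$ and $\bar L\in(0,1)$. No $m$-successor loss satisfies (A) at $\bar L$. If the loss satisfies (C), its Bellman factor over $\{A:\|A\|\le\bar L\}$ is infinite.*

In particular, no metric satisfies (A) while having a power that satisfies (U$_m$), whatever its computational cost or statistical rate.

### 4.4 Instantiations

Theorem 1 also shows that Proposition 1 is exact for the unbiased sliced losses.

**Corollary 3 (Exact factors).** *For a single fixed discount, $\kappa(\mathcal L_{q,\beta},\{\Gamma\})=\gamma^{d+q\beta/2}/|\det\Gamma|$. The sliced Cramér loss and the squared sliced MMD with a multiquadric kernel both have factor exactly $\gamma^{d+1}/|\det\Gamma|$.*

In two dimensions, the sliced Cramér factor is thus below one if and only if $\gamma_2>\gamma_1^2$. The table gives some values. Its third row is the matrix in the counterexample of Debes and Tuytelaars (2026a), who exhibit an expansion by about $1.076$.

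| Singular values | $\Lambda$ | Sliced Cramér factor | $m^\star$ | Successors needed with $\beta=1$ |
|---|---|---|---|---|
| $0.99,\ 0.98$ | $1.01$ | $1.0001$ | $1$ | $3$ |
| $0.99,\ 0.9$ | $9.48$ | $1.089$ | $9$ | $19$ |
| $0.9,\ 0.009$ | $43.71$ | $90$ | $43$ | $87$ |
| $0.999,\ 0.99,\ 0.9$ | $113.35$ | $1.119$ | $113$ | $227$ |

## 5 Discussion and open question

Contraction has a second cost besides samples. By Theorem 1, a polynomial loss that contracts on $[\Gamma]$ has order greater than $\Lambda$. Once $\Lambda\ge2$, its Hessian at the optimum vanishes along every mean-preserving change of the weights, however many successors are drawn. We make no claim about the speed of stochastic optimization with such flat losses.

The lower bound has three limits of scope.

- **The class of losses.** It does not cover asymmetric losses that use the critic's law non-polynomially, such as a log-likelihood. Nor does it cover an unbounded random number of samples, which escapes the polynomial characterization (Frongillo et al., 2022).
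- **Supports.** As in (A), there is no common bound on rewards or supports. For homogeneous losses this is immaterial, by rescaling. For other losses a bound can matter (Debes and Tuytelaars, 2026c).
- **Orientation.** The loss must serve every orientation of the discount, or be orthogonally invariant. For one known constant $\Gamma$ and $\tau\in(\gamma,1)$, the standard adapted-norm construction $\sum_{n\ge0}\tau^{-n}\mathcal L_{2,1}(\Gamma^n_\#\mu,\Gamma^n_\#\nu)$ has factor at most $\tau$ with one successor.

The last point suggests a question: what replaces the determinant in Theorem 2 for a family of discounts that is not closed under rotations?

## 6 Conclusion

Among symmetric or sample-based losses, unbiased gradients and contraction can coexist exactly when the number of successors reaches a threshold set by the horizon ratios of the discount. The threshold is unbounded over a ball of matrices, so no guarantee in terms of the norm alone is possible. Uniform slicing with a suitable even power contracts at the threshold.

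## Appendix overview

**Sliced losses** (Appendix A) proves the upper bounds. **Polynomial structure** (Appendix B) links the number of successors to the order. **An invariant seminorm** (Appendix C) extracts a seminorm from any polynomial loss with a finite Bellman factor. **Capacity in frequency space** (Appendix D) uses it to prove Theorem 1. **Matching the bounds** (Appendix E) derives the remaining statements.

From here on, $F\mu$ abbreviates $F_\#\mu$, and $B(x,r)$ is the closed Euclidean ball.

## A Sliced losses

**Proof of Proposition 1.** Write $\mathcal L=\mathbf S\Delta_p^p$ and $h=\alpha p$. Fix $\mu,\nu$ and define the $h$-homogeneous function

$$
G(\xi)=|\xi|^h\,\Delta^p\big(P_{\xi/|\xi|}\mu,\ P_{\xi/|\xi|}\nu\big).
$$

Since $\langle\theta,Ax\rangle=\langle A^\top\theta,x\rangle$ and $|A^\top\theta|\le1$, condition (S) gives $\Delta^p(P_\theta A\mu,P_\theta A\nu)\le G(A^\top\theta)$. This slice-wise inequality appears in Debes and Tuytelaars (2026a).

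The spherical average of an $h$-homogeneous function is a constant $c_{d,h}$ times its integral over $B=B(0,1)$. Since $A^\top B\subset\|A\|B$,

$$
\mathcal L(A\mu,A\nu)\le c_{d,h}\int_BG(A^\top\xi)\,d\xi=\frac{c_{d,h}}{|\det A|}\int_{A^\top B}G\ \le\ \frac{\|A\|^{d+h}}{|\det A|}\,\mathcal L(\mu,\nu).
$$

Now condition on the reward and the successor. Applying (M$_p$) and then (T) in each direction gives, with $A=\Gamma(s,a)$,

$$
\mathcal L\big(\mathcal T^\pi\eta_1(s,a),\mathcal T^\pi\eta_2(s,a)\big)\le\mathbb E\,\mathcal L\big(A\eta_1(S',A'),A\eta_2(S',A')\big).
$$

The two displays together prove the claim. ∎

**Proof of Proposition 2.**

**Basic properties.** Slicing a metric gives a metric (Nadjahi et al., 2020, Proposition 1), so $\mathcal L_{q,\beta}$ is a symmetric loss. Also $\mathcal L_{q,\beta}(\delta_x,\delta_0)$ is a constant times $|x|^{q\beta/2}$, which gives (C).

**Unbiasedness.** Fix $\theta$. Let $u$, $w_i$ and $w=\mathbb Ew_i$ be the mean embeddings of the projections of $\nu_\phi$, $\hat\mu_i$ and $\mu$. Then $a_j=\langle u-w_{2j-1},u-w_{2j}\rangle$ has mean $\|u-w\|^2$. The difference $\mathbb E\|u-w_{q-1}\|^2-\|u-w\|^2$ does not depend on $\phi$. By independence, the output has mean

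$$
\tfrac q2\|u-w\|^{q-2}\,\nabla_\phi\|u-w\|^2=\nabla_\phi\, e_\theta(\mu,\nu_\phi)^{q/2}.
$$

Averaging over $\theta$ proves unbiasedness for any parametrization that allows differentiation under the expectations. Along a segment, everything is a polynomial in $\phi$ with coefficients bounded in $\theta$, so this is allowed. Taking $\hat\mu_i=\delta_{X_i}$ gives (U$_{q-1}$).

**Rate.** Let $Z=e_\theta(\mu_n,\mu)^{1/2}$. Two embedded sample points are at squared distance at most $2D^\beta$. Hence $\mathbb EZ^2\le D^\beta/n$, and McDiarmid's bounded-differences inequality gives $\Pr(Z>\mathbb EZ+t)\le e^{-nt^2/D^\beta}$. Integrating the tail,

$$
(\mathbb EZ^q)^{1/q}\le\big(1+((q/2)!)^{1/q}\big)\sqrt{D^\beta/n}\le\sqrt{2qD^\beta/n}.
$$

Integrate $\mathbb EZ^q$ over $\theta$ and apply Jensen's inequality. ∎

## B Polynomial structure

**Lemma B.1 (Polynomiality).** *Under (U$_m$), each difference $\mu\mapsto\mathcal L(\mu,\nu_1)-\mathcal L(\mu,\nu_0)$ is a polynomial of degree at most $m$ on the laws supported in any finite set. If (B) also holds, $\mathcal L$ is polynomial.*

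*Proof.* On the simplex of laws on a finite set, choose interpolation nodes $\mu_j$ and polynomials $l_j$ of degree at most $m$ such that $f=\sum_jf(\mu_j)l_j$ for every polynomial $f$ of degree at most $m$. By (U$_m$), the function $\mu\mapsto\partial_\phi\mathcal L(\mu,\nu_\phi)$ is such a polynomial. Hence $\mathcal L(\mu,\nu_\phi)-\sum_jl_j(\mu)\mathcal L(\mu_j,\nu_\phi)$ has zero derivative in $\phi$. Its values at $\phi=0$ and $\phi=1$ agree, which proves the first claim.

If $\mathcal L$ is symmetric, set $\Psi(\mu,\nu)=\mathcal L(\mu,\nu)-\mathcal L(\mu,\delta_0)-\mathcal L(\nu,\delta_0)$. This function is symmetric and has degree at most $m$ in each argument separately. So $\Psi(\mu,\nu)=\sum_{i,j}l_i(\mu)l_j(\nu)\Psi(\mu_i,\mu_j)$. Since $\mathcal L$ vanishes on the diagonal,

$$
\mathcal L(\mu,\nu)=\Psi(\mu,\nu)-\tfrac12\Psi(\mu,\mu)-\tfrac12\Psi(\nu,\nu),
$$

which has degree at most $2m$.

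If $\mathcal L$ is sample-based, set $\Psi(\mu,\nu)=\mathbb E\,\ell(X_{1:n},Y_{1:n})$. Then $\mathcal L(\mu,\nu)=\Psi(\mu,\nu)-\Psi(\mu,\mu)$ has degree at most $2n$. ∎

Let $\mathcal L$ now be a polynomial loss of degree at most $M$. It extends uniquely, as a polynomial, to finitely supported signed measures of mass one. For $\rho\in\mathcal P$ and $\sigma$ of mass zero, expand

$$
\mathcal L(\rho+\sigma,\rho)=\sum_{j=1}^MQ_j(\rho;\sigma),
$$

where $Q_j$ is homogeneous of degree $j$ in $\sigma$ and has degree at most $M$ in $\rho$.

Let $V$ be the space of finitely supported signed measures with mass zero and first moment zero. Push-forward by an invertible affine map is a bijection of $V$. Call $(\rho,\sigma)\in\mathcal P\times V$ *interior* if $\operatorname{supp}\sigma\subset\operatorname{supp}\rho$, so that $\rho+t\sigma\in\mathcal P$ for small $|t|$. Every pair is a limit of interior pairs with the same $\sigma$ and a common finite support.

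It follows that the order $q$ is the least $j$ for which $Q_j$ is not identically zero on $\mathcal P\times V$. Such a $j$ exists because $\mathcal L$ separates distinct laws with equal means. Write $Q=Q_q$. For interior pairs,

$$
Q(\rho;\sigma)=\lim_{t\downarrow0}t^{-q}\mathcal L(\rho+t\sigma,\rho).\tag{1}
$$

**Lemma B.2 (Order).** *We have $Q\ge0$ on $\mathcal P\times V$, and $q$ is even. Under (U$_m$), $q\le m+1$.*

*Proof.* Nonnegativity follows from (1) and continuity. Since $Q(\rho;-\sigma)=(-1)^qQ(\rho;\sigma)$ and $Q\not\equiv0$, the order is even.

Take an interior pair with $Q(\rho;\sigma)>0$. For small $s,t$,

$$
f(s,t):=\mathcal L(\rho+s\sigma,\rho+t\sigma)=\sum_{j\ge q}(s-t)^jQ_j(\rho+t\sigma;\sigma).
$$

The coefficient of $s^{q-1}t$ in $f(s,t)-f(s,0)$ is $-qQ(\rho;\sigma)\ne0$. By Lemma B.1 this difference has degree at most $m$ in $s$, so $q-1\le m$. ∎

The largest even integer not exceeding $m+1$ is $2\lceil m/2\rceil$. The two lemmas therefore prove Proposition 3.

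## C An invariant seminorm

In Appendices C and D, $\mathcal L$, $q$ and $h$ are as in Theorem 1. We may assume that $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$ and that $\kappa=\kappa(\mathcal L,[\Gamma])$ is finite. The letter $C$ denotes constants that depend only on $\mathcal L$, $\Gamma$, $h$ and $d$. Any other dependence is shown by a subscript.

A *Bellman map* is a map $F(x)=b+Ax$ with $b\in\mathbb R^d$ and $A\in[\Gamma]$. For any such map and any finite probability vector $(p_i)$,

$$
\mathcal L\Big(F\sum_ip_i\mu_i,\ F\sum_ip_i\nu_i\Big)\le\kappa\max_i\mathcal L(\mu_i,\nu_i).\tag{2}
$$

To see this, take an MDP with constant discount $A$ and a root state that pays $b$ and moves to an absorbing state $i$ with probability $p_i$. Let $\eta_1,\eta_2$ agree at the root and equal $\mu_i,\nu_i$ at state $i$. Inequality (2) is the only property of $\kappa$ that we use.

Apply (2) to the pairs $(\rho_i+t\sigma_i,\rho_i)$ and use (1). For interior pairs, and then by continuity for all $(\rho_i,\sigma_i)\in\mathcal P\times V$, we obtain

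$$
Q\Big(F\sum_ip_i\rho_i;\ F\sum_ip_i\sigma_i\Big)\le\kappa\max_iQ(\rho_i;\sigma_i).\tag{3}
$$

Fix $\rho_0\in\mathcal P$ such that the homogeneous polynomial $\Pi:=Q(\rho_0;\cdot)$ is not identically zero on $V$.

**Lemma C.1 (Seminorm).** *There is a nonzero seminorm $\|\cdot\|$ on $V$, invariant under all Euclidean isometries, such that*

$$
\|\Gamma\sigma\|^q\le\kappa\|\sigma\|^q,\qquad\|\sigma\|^q\le\Pi(\sigma),\qquad\Pi(\Gamma^2\sigma)\le C\|\sigma\|^q.\tag{4}
$$

*Proof.* **Step 1: removing the base law.** Let $g(\sigma)=\inf_{\rho\in\mathcal P}Q(\rho;\sigma)$, so that $g(t\sigma)=|t|^qg(\sigma)$. We claim that, for $\sigma=F\sum_ip_i\sigma_i$ with $F$ a Bellman map,

$$
g(\sigma)\le\kappa\max_ig(\sigma_i),\qquad\Pi(\sigma)\le C\max_ig(\sigma_i).\tag{5}
$$

The first bound follows from (3) by minimizing over each $\rho_i$.

For the second, fix the $\rho_i$ and set $\rho=F\sum_ip_i\rho_i$ and $a=\max_iQ(\rho_i;\sigma_i)$. In (3), multiply the weights by $t$ and add the pair $(F^{-1}\rho_0,0)$ with weight $1-t$. This gives

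$$
0\le t^q\,Q\big((1-t)\rho_0+t\rho;\ \sigma\big)\le\kappa a .
$$

The polynomial $t\mapsto Q((1-t)\rho_0+t\rho;\sigma)$ has degree at most $M$ and is bounded by $2^q\kappa a$ on $[1/2,1]$. By equivalence of norms on such polynomials, its value $\Pi(\sigma)$ at $t=0$ is at most $Ca$. Minimizing over the $\rho_i$ proves (5).

**Step 2: convexification.** Define

$$
\|\sigma\|=\inf\Big\{\sum_ig(\sigma_i)^{1/q}:\ \sigma=\sum_iU_i\sigma_i\Big\},
$$

over finite sums with $\sigma_i\in V$ and $U_i$ Euclidean isometries, translations included. This is an isometry-invariant seminorm, and $\|\sigma\|^q\le g(\sigma)\le\Pi(\sigma)$.

Each $\Gamma U_i$ is a Bellman map, so $g(\Gamma U_i\sigma_i)\le\kappa g(\sigma_i)$. This proves the first bound in (4).

For the third bound, choose $a_i>g(\sigma_i)^{1/q}$ and put $a=\sum_ia_i$, $p_i=a_i/a$ and $\sigma_i'=p_i^{-1}\Gamma U_i\sigma_i$. Then $g(\sigma_i')\le\kappa a^q$ and $\Gamma^2\sigma=\Gamma\sum_ip_i\sigma_i'$. By (5), $\Pi(\Gamma^2\sigma)\le Ca^q$, and $a$ can be taken arbitrarily close to $\|\sigma\|$.

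Finally, the seminorm is nonzero because $\Pi\circ\Gamma^2$ is. ∎

Let $\mathcal K_r$ be the convex hull of $\{\delta_x-\delta_y:|x-y|\le r\}$. It is symmetric, and subdividing segments shows that $\mathcal K_{kr}\subset k\mathcal K_r$ for integers $k\ge1$. Set $\Omega(r)=\sup\{\|\sigma\|:\sigma\in\mathcal K_r\cap V\}$.

**Lemma C.2 (Continuity and growth).** *We have $\Omega(r)\to0$ as $r\to0$, and $\Omega(R)^q\le CR^h$ for $R\ge1$.*

*Proof.* We first show that

$$
\Omega(r)^q\le C\,a(r),\qquad a(r):=\sup_{|z|\le r}\mathcal L(\delta_{\Gamma^{-2}z},\delta_0).\tag{6}
$$

Let $\sigma=\sum_ip_i(\delta_{x_i}-\delta_{y_i})\in\mathcal K_r\cap V$, with $|x_i-y_i|\le r$. Inequality (2) for the map $x\mapsto\Gamma^{-1}y_i+\Gamma x$ gives $\mathcal L(\Gamma^{-1}\delta_{x_i},\Gamma^{-1}\delta_{y_i})\le\kappa a(r)$.

Put $\nu=\sum_ip_i\delta_{y_i}$ and $\rho_u=(1-u)\rho_0+u\nu$. For $0\le s\le u\le1$, the pair $(\rho_u+s\sigma,\rho_u)$ is a mixture of the pairs $(\delta_{x_i},\delta_{y_i})$, $(\nu,\nu)$ and $(\rho_0,\rho_0)$. Applying (2), with $F=\Gamma$, to their images under $\Gamma^{-1}$ gives

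$$
0\le\mathcal L(\rho_u+s\sigma,\rho_u)\le\kappa^2a(r).
$$

This polynomial in $(s,u)$ has degree at most $M$ and is bounded on a fixed triangle. Its coefficient of $s^qu^0$, which is $\Pi(\sigma)$, is therefore at most $Ca(r)$. With (4), this proves (6).

By (C) and (6), $\Omega(r)\to0$. Since $\Omega(kr)\le k\Omega(r)$, we get $\Omega(R)\le CR$ for $R\ge1$. This is the claim for $h=q$. For $h<q$, use (6) and the growth hypothesis. ∎

## D Capacity in frequency space

Extend the seminorm to $V_{\mathbb C}=V+iV$ by $\|\sigma\|=\max_{\vartheta\in\mathbb R}\|\operatorname{Re}(e^{i\vartheta}\sigma)\|$. Let $X$ be the complex Banach space obtained by factoring out its kernel and completing. Euclidean isometries act isometrically on $X$, and $\Gamma$ acts with norm at most $\kappa^{1/q}$.

### D.1 From measures to frequency cutoffs

With $e_1,\dots,e_d$ the standard basis, define

$$
v(x)=\delta_x-\delta_0-\sum_{i=1}^dx_i(\delta_{e_i}-\delta_0)\in V.
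$$

Subdividing segments gives $v(x)\in(d+1)(1+|x|)\mathcal K_1$. It also gives $v(x)-v(y)\in(2d+1)\mathcal K_r$ when $|x-y|\le r\le1$. By Lemma C.2, $v:\mathbb R^d\to X$ is continuous and $\|v(x)\|\le C(1+|x|)$.

For a Schwartz function $f$ with $\int f=0$ and $\int xf(x)\,dx=0$, we may thus define the Bochner integral

$$
Jf=\int v(x)f(x)\,dx\in X .
$$

We identify $f$ with the measure $f\,dx$. If $F$ is invertible and affine, then $x\mapsto v(Fx)-Fv(x)$ is an affine map into $V$, and so integrates to zero against $f$. Hence

$$
J(Ff)=\int Fv(x)\,f(x)\,dx.\tag{7}
$$

In particular, $J$ commutes with isometries and with $\Gamma$.

Write $\hat f(\xi)=\int e^{-i\langle\xi,x\rangle}f(x)\,dx$, and let $\check\varphi$ denote the inverse transform. On $\mathcal C=C_c^\infty(\mathbb R^d\setminus\{0\})$, define the seminorm $N(\varphi)=\|J\check\varphi\|$.

**Lemma D.1 (Properties of $N$).** *For $\varphi\in\mathcal C$:*

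1. *$N(\varphi\circ U)=N(\varphi)$ for orthogonal $U$, and $N(\varphi\circ\Gamma)^q\le\kappa N(\varphi)^q$.*
2. *$N(\hat\lambda\varphi)\le\|\lambda\|_{\mathrm{TV}}N(\varphi)$ for every finite complex measure $\lambda$ with finite absolute moments of all orders.*
3. *$N(\varphi(R\,\cdot))^q\le C_\varphi R^h$ for $R\ge1$.*

*Moreover, $N$ is not identically zero.*

*Proof.* The inverse transform of $\varphi\circ A^\top$ is the push-forward $A\check\varphi$, so (7) gives item 1.

By Fubini's theorem, $J(\lambda*\check\varphi)$ is the $\lambda$-integral of the translates of $J\check\varphi$. These all have norm $N(\varphi)$, which gives item 2.

For item 3, apply (7) to $F(x)=Rx$. Then $Fv(x)$ lies in $(d+1)(1+|x|)(\mathcal K_R\cap V)$, so $N(\varphi(R\,\cdot))\le C_\varphi\Omega(R)$. Now use Lemma C.2.

Suppose that $N\equiv0$. Choose a Schwartz function $\zeta$ whose transform has compact support and equals $1$ near the origin, and put $\zeta_t=t^{-d}\zeta(\cdot/t)$. For $\sigma\in V$, the transform of $\sigma*\zeta_t-\sigma*\zeta_{t'}$ lies in $\mathcal C$. So $J(\sigma*\zeta_t)$ does not depend on $t>0$. As $t\to0$, dominated convergence gives

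$$
J(\sigma*\zeta_t)=\sum_x\sigma(\{x\})\int v(x+ty)\zeta(y)\,dy\ \longrightarrow\ \sum_x\sigma(\{x\})v(x)=\sigma .
$$

For $t\ge1$, Taylor's formula and the vanishing mass and first moment of $\sigma$ give

$$
|\sigma*\zeta_t(x)|\le C_{\sigma,\zeta}\,t^{-d-2}(1+|x|/t)^{-d-2}.
$$

Hence $\|J(\sigma*\zeta_t)\|\le C\int(1+|x|)\,|\sigma*\zeta_t(x)|\,dx=O(1/t)$ as $t\to\infty$. So $\|\sigma\|=0$ for all $\sigma\in V$, contradicting Lemma C.1. ∎

For a compact set $E\subset\mathbb R^d\setminus\{0\}$, define

$$
\operatorname{cap}(E)=\inf\{N(\varphi)^q:\ \varphi\in\mathcal C,\ \varphi=1\text{ on }E\}.
$$

This is finite, monotone in $E$ and invariant under orthogonal maps. If $\varphi=1$ on $\Gamma E$, then $\varphi\circ\Gamma=1$ on $E$. Therefore

$$
\operatorname{cap}(E)\le\kappa\operatorname{cap}(\Gamma E).\tag{8}
$$

### D.2 Capacities add over a grid

The next lemma adapts Young's classical convolution proof of the Hausdorff–Young inequality for even exponents.

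**Lemma D.2 (Hausdorff–Young inequality in $X$).** *For any finitely supported family $(x_k)_{k\in\mathbb Z^d}$ in $X$,*

$$
\sum_k\|\Gamma^2x_k\|^q\le C\sup_{t\in\mathbb R^d}\Big\|\sum_ke^{i\langle k,t\rangle}x_k\Big\|^q .
$$

*Proof.* By density we may take $x_k\in V_{\mathbb C}$. Let $T$ be the symmetric $q$-linear form on $V$ with $T(\sigma,\dots,\sigma)=\Pi(\Gamma^2\sigma)$, extended complex-multilinearly to $V_{\mathbb C}$. By polarization and (4),

$$
|T(y_1,\dots,y_q)|\le C\prod_j\|y_j\|.\tag{9}
$$

**Step 1: the diagonal.** Put $l=q/2$ and $\tau(x)=T(x,\dots,x,\bar x,\dots,\bar x)$, with $l$ copies of each argument. Expanding $\operatorname{Re}(e^{i\vartheta}x)=\frac12(e^{i\vartheta}x+e^{-i\vartheta}\bar x)$ and using (4),

$$
2^{-q}\binom ql\tau(x)=\frac1{2\pi}\int_0^{2\pi}\Pi\big(\operatorname{Re}(e^{i\vartheta}\Gamma^2x)\big)\,d\vartheta\ \ge\ \frac1{2\pi}\int_0^{2\pi}\big\|\operatorname{Re}(e^{i\vartheta}\Gamma^2x)\big\|^q\,d\vartheta .
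$$

The function $\vartheta\mapsto\|\operatorname{Re}(e^{i\vartheta}y)\|$ has maximum $\|y\|$ and is $\|y\|$-Lipschitz. It is thus at least $\|y\|/2$ on an interval of length one. So $\tau(x)\ge0$ and $\|\Gamma^2x\|^q\le C\tau(x)$.

**Step 2: averaging.** Let $f(t)=\sum_ke^{i\langle k,t\rangle}x_k$. Draw $t_1,\dots,t_{q-1}$ independently and uniformly from $[0,2\pi]^d$, and define $t_q$ by $t_1+\dots+t_l=t_{l+1}+\dots+t_q$. Expand

$$
T\big(f(t_1),\dots,f(t_l),\overline{f(t_{l+1})},\dots,\overline{f(t_q)}\big).
$$

The term indexed by $(k_1,\dots,k_q)$ has frequency $\pm(k_j-k_q)$ in $t_j$ for each $j<q$. It has mean zero unless all the indices are equal. So the whole expression has mean $\sum_k\tau(x_k)$. By (9) and $\|\bar y\|=\|y\|$, this mean is at most $C\sup_t\|f(t)\|^q$. ∎

**Lemma D.3 (Packing).** *Let $W$ be an invertible matrix, let $\xi_0\in\mathbb R^d$, and put $I_k=\xi_0+W(k+[-1,1]^d)$ for $k\in\mathbb Z^d$. For every compact $E\subset\mathbb R^d\setminus\{0\}$,*

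$$
\sum_{k:\ I_k\subset E}\operatorname{cap}(I_k)\le C\operatorname{cap}(\Gamma^2E),
$$

*where $C$ does not depend on $W$, $\xi_0$ or $E$.*

*Proof.* Fix, once and for all, $\psi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $[-1,1]^d$. Put $u(\xi)=W^{-1}(\Gamma^{-2}\xi-\xi_0)$ and $\psi_k(\xi)=\psi(u(\xi)-k)$, so that $\psi_k=1$ on $\Gamma^2I_k$. Poisson summation gives

$$
\sum_{k\in\mathbb Z^d}e^{i\langle k,t\rangle}\psi_k(\xi)=\sum_{j\in\mathbb Z^d}\hat\psi(t+2\pi j)\,e^{i\langle t+2\pi j,\,u(\xi)\rangle}.
$$

Since $u$ is affine, the right side is the Fourier transform of a discrete measure with moments of all orders. Its total variation is at most $\sup_t\sum_j|\hat\psi(t+2\pi j)|\le C$.

Let $\varphi\in\mathcal C$ equal $1$ on $\Gamma^2E$, and set $x_k=J\big((\varphi\psi_k)^\vee\big)$. Only finitely many $x_k$ are nonzero. By Lemma D.1(2), $\|\sum_ke^{i\langle k,t\rangle}x_k\|\le CN(\varphi)$ for every $t$.

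If $I_k\subset E$, then $(\varphi\psi_k)\circ\Gamma^2=1$ on $I_k$, and so $\operatorname{cap}(I_k)\le\|\Gamma^2x_k\|^q$. Apply Lemma D.2 and minimize over $\varphi$. ∎

### D.3 Proof of Theorem 1

Write $\Sigma=\Gamma/\gamma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, so that $\lambda_1=1$. Fix an integer $n$ with $2\gamma^{n+2}<1$, and set

$$
\varepsilon=\frac1{4\sqrt d},\qquad w=\varepsilon\lambda_d^{\,n},\qquad\Theta(r)=\operatorname{cap}\big(B(re_1,wr)\big)\quad(r>0).
$$

The constants $C$ below do not depend on $n$ or $r$.

**Step 1: two a priori bounds.** Applying Lemma D.1(3) to a fixed cutoff for $B(e_1,w)$ gives

$$
\Theta(r)\le C_nr^{-h}\qquad(0<r\le1).\tag{10}
$$

Also $\Theta(r_0)>0$ for some $r_0$. Suppose otherwise, so that every ball $B(\xi,w|\xi|)$ with $\xi\ne0$ has capacity zero. If $\chi\in\mathcal C$ is supported in such a ball and $\varphi=1$ on it, then $N(\chi)=N(\chi\varphi)\le\|\check\chi\|_{L^1}N(\varphi)$. Hence $N(\chi)=0$. A partition of unity then gives $N\equiv0$, contradicting Lemma D.1.

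**Step 2: passing to a smaller ball.** We claim that for each $r$ there is $r'\in[r/2,2r]$ with

$$
\Theta(r)\le C\operatorname{cap}\big(B(r'e_1,\varepsilon wr')\big).\tag{11}
$$

Fix finitely many smooth functions that sum to $1$ on $B(0,1)$, each supported in a ball of radius $\varepsilon/2$ centered in $B(0,1)$. They depend only on $d$. Transport them to $B(re_1,wr)$ by a dilation and a translation, and call the results $\chi_j$. This does not change the $L^1$ norms of their inverse transforms.

Each $\chi_j$ is supported in a ball $B(\xi_j,\varepsilon wr/2)\subset B(\xi_j,\varepsilon w|\xi_j|)$ with $|\xi_j|\in[r/2,2r]$. If $\varphi_j\in\mathcal C$ equals $1$ on the latter ball, then $\sum_j\chi_j\varphi_j=1$ on $B(re_1,wr)$. By Lemma D.1(2), $N(\sum_j\chi_j\varphi_j)\le C\max_jN(\varphi_j)$. Minimizing over the $\varphi_j$ and using rotation invariance gives (11).

**Step 3: flattening.** Let $E=e_1+\varepsilon w\Sigma^nB(0,1)$ and $s=\gamma^nr'$. Then $\Gamma^nB(r'e_1,\varepsilon wr')=sE$, so (8) gives

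$$
\operatorname{cap}\big(B(r'e_1,\varepsilon wr')\big)\le\kappa^n\operatorname{cap}(sE).\tag{12}
$$

**Step 4: packing rotated copies.** Let $W=2\varepsilon w\Sigma^n$ and $I_k=e_1+W(k+[-1,1]^d)$. Consider the indices with $k_1=0$ and $|k_i|\le\lambda_i^{-n}$ for $i\ge2$. There are at least $(\det\Sigma)^{-n}$ of them. For each one, all coordinates of points of $I_k-e_1$ are at most $4\varepsilon w$ in absolute value. Hence $I_k\subset B(e_1,w)$.

Each of these boxes contains a rotated copy of $E$. Indeed, $z=Wk$ is orthogonal to $e_1$ and $|z|\le w$. Let $U$ rotate $e_1$ toward $z$ by the angle $|z|$, fixing the orthogonal complement of their span ($U=I$ if $z=0$). Then

$$
|Ue_1-e_1-z|\le w^2/2,\qquad\|U-I\|\le w .
$$

If $e_1+y\in E$, then $|y|\le w/2$ and $|y_i|\le\varepsilon w\lambda_i^n$. Therefore

$$
|U(e_1+y)-(e_1+z+y)|\le w^2=\varepsilon w\lambda_d^{\,n}.
$$

So the $i$-th coordinate of $U(e_1+y)-e_1-z$ is at most $2\varepsilon w\lambda_i^n$ in absolute value. This means that $UE\subset I_k$.

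It follows that $\operatorname{cap}(sE)\le\operatorname{cap}(sI_k)$ for all these $k$. Apply Lemma D.3 to the boxes $sI_k\subset B(se_1,ws)$. Since $\Gamma^2B(se_1,ws)\subset B(\gamma^2se_1,w\gamma^2s)$, we get

$$
(\det\Sigma)^{-n}\operatorname{cap}(sE)\le C\,\Theta(\gamma^2s).\tag{13}
$$

**Step 5: iteration.** By (11)–(13), for each $r$ there is $r'\in[r/2,2r]$ with

$$
\Theta(r)\le C(\kappa\det\Sigma)^n\,\Theta(\gamma^{n+2}r').
$$

Starting at $r_0$, this produces radii $r_j\to0$ with $r_j\ge(\gamma^{n+2}/2)^jr_0$. For large $j$, (10) gives

$$
0<\Theta(r_0)\le C_nr_0^{-h}\Big[C\,2^h\gamma^{-2h}\big(\kappa\gamma^{-h}\det\Sigma\big)^n\Big]^j .
$$

Letting $j\to\infty$ shows that the bracket is at least $1$. This holds for all large $n$, with $C$ independent of $n$. Hence $\kappa\gamma^{-h}\det\Sigma\ge1$, that is,

$$
\kappa\ge\frac{\gamma^{d+h}}{\det\Gamma}.
$$

Finally, suppose that $\mathcal L$ is orthogonally invariant. Then (2) for one matrix in $[\Gamma]$ and all $b$ implies (2) for all Bellman maps, with the same constant. So the proof applies with $\kappa=\kappa(\mathcal L,\{\Gamma\})$. ∎

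## E Matching the bounds

**Proof of Theorem 2.** Put $q_m=2\lceil m/2\rceil$. By Proposition 3, an $m$-successor loss is polynomial of order $q\le q_m$. Under (C), Theorem 1 gives

$$
\kappa(\mathcal L,[\Gamma])\ge\gamma^{d+q}/|\det\Gamma|\ge\gamma^{d+q_m}/|\det\Gamma|.
$$

Conversely, $q_m-1\le m$, so $\mathcal L_{q_m,\beta}$ is an $m$-successor loss satisfying (C) by Proposition 2. The base metric $\Delta_\beta$ is translation invariant and satisfies (S) with $c(s)=s^{\beta/2}$. It is a norm of $\mu-\nu$, so it satisfies (M$_p$) for every $p\ge1$. Proposition 1 bounds the factor by $\gamma^{d+q_m\beta/2}/|\det\Gamma|$. Let $\beta\uparrow2$. ∎

**Lemma E.1 (Contraction implies continuity).** *If $\gamma_d<\gamma_1$ and $\kappa=\kappa(\mathcal L,[\Gamma])<1$, then $\mathcal L$ satisfies (C).*

*Proof.* For any $x$, the set $\{Ax:A\in[\Gamma]\}$ is the shell $\{y:\gamma_d|x|\le|y|\le\gamma_1|x|\}$. Iterating (2) gives

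$$
\mathcal L(\delta_y,\delta_0)\le\kappa^n\mathcal L(\delta_{e_1},\delta_0)\qquad\text{whenever }\gamma_d^n\le|y|\le\gamma_1^n .
$$

Consecutive shells overlap for large $n$. So, for each $n_0$, the shells with $n\ge n_0$ cover a punctured neighborhood of the origin. ∎

**Proof of Corollary 1.** The condition $m\ge m^\star$ is equivalent to $q_m>\Lambda$. If it holds, choose $\beta<2$ with $q_m\beta/2>\Lambda$. Then $\mathcal L_{q_m,\beta}$ has factor at most $\gamma^{q_m\beta/2-\Lambda}<1$.

If $q_m\le\Lambda$, then $\gamma_d<\gamma_1$. A contractive $m$-successor loss would satisfy (C) by Lemma E.1. Theorem 2 would then give it a factor of at least $\gamma^{q_m-\Lambda}\ge1$, a contradiction.

Among matrices of norm at most $\gamma$ and condition number at most $K$, the quantity $\|A\|^{d+h}/|\det A|$ is maximized, for every $h>0$, by the singular values $(\gamma,\gamma/K,\dots,\gamma/K)$. These have $\Lambda=(d-1)\log K/\log(1/\gamma)$. Necessity follows from the first part, and sufficiency from Proposition 1. ∎

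**Proof of Corollary 2.** Take $\Gamma=\bar L\operatorname{diag}(1,\dots,1,t)$ with $t\in(0,1)$. All matrices in $[\Gamma]$ have norm $\bar L$, and $\Lambda\to\infty$ as $t\to0$. So Corollary 1 excludes (A). Under (C), Theorem 2 bounds the factor below by $\bar L^{q_m}/t$, which is unbounded. ∎

**Proof of Corollary 3.** The loss $\mathcal L_{q,\beta}$ is orthogonally invariant and polynomial of order $q$. It satisfies (C), and the growth hypothesis with $h=q\beta/2$. So Theorem 1 and Proposition 1 give the same value. The sliced Cramér loss is the case $q=2$, $\beta=1$.

For a multiquadric kernel $-\sqrt{1+b^2|x-y|^2}$ with $b>0$, the MMD is a metric that satisfies (T), (M$_2$), and (S) with $c(s)=s^{1/2}$ (Debes and Tuytelaars, 2026a, 2026c). Its squared sliced lift is orthogonally invariant and polynomial of order $2$, and $\mathcal L(\delta_x,\delta_0)\le2b|x|$. Theorem 1 with $h=1$ and Proposition 1 with $\alpha p=1$ again agree. ∎
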